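# Size Minimization in Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact minimization of layered neural networks with the logistic or tanh activation. Given such a network, is there a smaller one, of any depth and with any real weights, that is equivalent to it? Can this be decided at all? And does it matter whether identity nodes are allowed?

We describe by a rank formula all layer widths with which a given function can be computed. We then show that minimality is co-NP-complete when identity nodes are allowed, whereas it is in P without them. No conjecture from transcendence theory is needed. With identity nodes, the minimum size cannot be approximated within any constant factor unless P = NP, even for one input and one output. The hardness arises because a smallest network may have to compute the same neuron several times. If this is forbidden, networks without constant nodes can be minimized in polynomial time.

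## 1 Introduction

Trained neural networks are often larger than necessary, and it is common to shrink them before use. If a network has been certified as safe or robust, the smaller network should compute exactly the same function, so that the guarantee carries over.

Wurm [20] formalized this as the problem MIN($F$): is a given layered network with activations from $F$ as small as possible? For semi-linear $F$ he states the upper bound $\Pi_2^P$, obtained by guessing a smaller network and testing equivalence. For sigmoidal activations both steps are in doubt. There is no evident bound on the weights to be guessed, and verification leads to Tarski's exponential function problem, whose decidability is open [12, 20].

In the present paper we ask how hard it is to minimize a sigmoidal network. Let $\sigma$ be tanh or the logistic function. Our results are the following.

- A rank formula determines all layer widths of the $\{\sigma,id\}$-networks that compute a given function (Theorem 1).
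- If no $\sigma$-node may be repeated, a smallest equivalent of a network without constant hidden nodes can be computed in polynomial time (Theorem 2).
- MIN($\{\sigma,id\}$) is co-NP-complete (Theorem 3), while MIN($\{\sigma\}$) is in P (Proposition 1).
- The minimum size is NP-hard to approximate within any constant factor. Factors $2^{(\log|N|)^{1-\eta}}$ are excluded unless NP has quasi-polynomial algorithms (Theorem 4).

The third item also answers the fourth question of [20], which asks for a problem that becomes substantially easier when the identity is dropped. Unless P = NP, minimality of sigmoidal networks is such a problem.

The closest earlier work concerns identifiability. Sussmann [17] characterized minimal tanh-networks with one hidden layer, and Farrugia-Roberts [10] gave an efficient algorithm for compressing them. Fefferman [11] showed that generic deep tanh-networks are determined by their function, and Vlačić and Bölcskei [18] removed the genericity assumptions. Lemma 1 and Proposition 1 below are essentially consequences of their work, and we include short proofs for completeness. These results determine which nonlinear nodes a network needs. They leave open where and how often to compute them, and what to store in between, which is our subject. For ReLU, Dereich and Kassing [8] describe minimal shallow networks, and Lee [14] proves NP-hardness of a minimization problem with two hidden layers.

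Summing the widths of all layers resembles the cumulative cost of pebbling a graph [1]. That cost is NP-hard to compute [7] and unique-games-hard to approximate within constant factors [6]. These lower bounds do not apply directly here, since one identity node can store a linear combination of many values.

Section 2 fixes notation and provides a normal form. Section 3 proves the rank formula and derives the polynomial-time algorithm. Section 4 contains the complexity classification, and Section 5 lists open questions.

## 2 Preliminaries and Normal Forms

We use the layered networks of [20].

**Definition 1.** Let $F$ be a set of functions $\mathbb R\to\mathbb R$.

a) An *$F$-network* has an input layer $0$ holding $x_1,\dots,x_n$, hidden layers $1,\dots,D$ with $D\ge0$, and an output layer $D+1$ with $m$ nodes. Each node outside layer $0$ forms an affine combination of the values in the preceding layer, called its *argument*, and applies a function from $F$ to it. The *width* of a layer is its number of nodes.

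b) A network $N$ is *rational* if its weights and biases are. Its encoding length is then denoted by $|N|$.

c) An $F$-network is *minimal* if no $F$-network with fewer nodes computes the same function. MIN($F$) asks whether a given rational $F$-network is minimal.

d) For a function $f=(f_1,\dots,f_m)$, we write $\mu(f)$ for the least number of hidden nodes of a $\{\tanh,id\}$-network computing $f$.

The competing networks in c) and d) may have real weights. Corollary 1 and Remark 2 treat the restriction to rational competitors. We allow empty hidden layers. This does not affect minimum sizes, since an empty layer can be dropped together with all hidden layers before it.

The logistic function equals $\frac12(1+\tanh\frac x2)$. Replacing every non-input value $y$ by $2y-1$ therefore turns logistic networks for $f$ into tanh-networks for $2f-1$. This is reversible and preserves the layers, the identity nodes and rationality. Hence we only treat tanh, and "network" means $\{\tanh,id\}$-network unless stated otherwise.

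**Definition 2.** Let $\mathcal F$ be the smallest real vector space of functions $\mathbb R^n\to\mathbb R$ that contains $1,x_1,\dots,x_n$ and is closed under $a\mapsto\tanh(a)$. From each pair $\{a,-a\}$ of non-constant elements of $\mathcal F$ choose one, say $a$. We call $\tanh(a)$ an *atom* with *argument* $a$.

The choice of signs plays no role. We use the following case of Ax's theorem [3, Theorem 3]. If real-analytic functions $y_1,\dots,y_r$ on $\mathbb R^n$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ \ge\ r+\operatorname{rank}(\partial y_i/\partial x_j).$$

**Lemma 1.** *The functions $1,x_1,\dots,x_n$ and the atoms form a basis of $\mathcal F$.*

*Proof.* Their span is closed under tanh, so it equals $\mathcal F$. For independence, the idea is to use Ax's theorem to pass to one hidden layer. Consider a relation
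$$c_0+\sum_{i=1}^n c_ix_i+\sum_{j=1}^k\lambda_j\tanh(a_j)=0$$
with non-constant $a_j\in\mathcal F$ that are distinct up to sign. Every element of $\mathcal F$ is built in finitely many steps. After adding terms with $\lambda_j=0$, we may thus assume that each $a_j$ lies in the span of $1,x_1,\dots,x_n,\tanh(a_1),\dots,\tanh(a_k)$, and that each $x_i$ is among the $\pm a_j$.

The classes of $2a_1,\dots,2a_k$ generate a free abelian subgroup of $\mathcal F/\mathbb R$. Choose integer combinations $y_1,\dots,y_r$ of the $2a_j$ that represent a basis of it, and put $z_i=e^{y_i}$. Then $2a_j=\nu_j\cdot y+d_j$ with $\nu_j\in\mathbb Z^r\setminus\{0\}$ and $d_j\in\mathbb R$, and
$$\tanh(a_j)=\frac{e^{d_j}z^{\nu_j}-1}{e^{d_j}z^{\nu_j}+1}.$$
Hence all $a_j$ and all $y_i$ lie in $\mathbb R(x,z)$. The Jacobian of $y$ has rank $n$, because the $x_i$ are among the $\pm a_j$. By Ax's theorem, the $n+r$ functions $x,z$ are algebraically independent.

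The relation is therefore an identity of rational functions in indeterminates $x,z$. This gives $c_1=\dots=c_n=0$. It also allows us to substitute $z_i=e^{\omega_it}$, where $\omega_1,\dots,\omega_r\in\mathbb R$ are linearly independent over $\mathbb Q$. We obtain
$$c_0+\sum_j\lambda_j\tanh(\alpha_jt+\beta_j)=0,$$
where all $\alpha_j\ne0$ and the real pairs $(\alpha_j,\beta_j)$ are distinct up to sign. After changing signs, all $\alpha_j$ are positive. If some $\lambda_j\neq0$, take such a $j$ with $\alpha_j$ largest. Then $t=(\mathrm i\pi/2-\beta_j)/\alpha_j$ is a pole of the $j$-th summand and of no other, a contradiction. So all $\lambda_j$ vanish, and so does $c_0$. ∎

An atom *occurs* in $a\in\mathcal F$ if its coefficient in $a$ is non-zero. Let $A(f)$ be the smallest set that contains the atoms occurring in $f_1,\dots,f_m$ and, along with each atom, those occurring in its argument. A layer *produces* an atom $g$ if it contains a tanh-node with value $\pm g$.

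**Lemma 2.** *Let $N$ be a network computing $f$.*

*i) Every atom occurring in the argument of a node is produced in an earlier layer. In particular, $N$ produces all atoms of $A(f)$, and each is first produced later than all atoms occurring in its argument.*

*ii) If $N$ is rational, one can in polynomial time either find a constant hidden node or compute $A(f)$ together with the coefficients of the arguments of its atoms and of the non-constant $f_j$. In the second case these coefficients are rational.*

*Proof.* i) The value of a tanh-node is constant or, up to sign, an atom. In the second case the node and the atom have the same argument up to sign, since tanh is odd and injective. The claim follows by induction over the layers.

ii) Expand the nodes in the basis, layer by layer, and stop at the first constant hidden node. For a tanh-node, compare its argument up to sign with those of the atoms found so far, and record a new atom if there is no match. Lemma 1 shows that all these tests are correct. Each coefficient is a signed sum of at most exponentially many products of distinct parameters of $N$, so it has polynomial length. ∎

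## 3 Layer Widths of Equivalent Networks

Fix a function $f$ that is computed by some network. From now on, all spans $\langle\cdot\rangle$ and linear dependencies are taken modulo constants. We separate the discrete choice of when to produce which atom from the continuous choice of what to store in identity nodes.

**Definition 3.** a) A *schedule* for $f$ consists of sets $S_1,\dots,S_D\subseteq A(f)$, not necessarily disjoint, and a set $J$ of indices $j$ for which $f_j$ is an atom up to sign. We put $S_0=\{x_1,\dots,x_n\}$.

b) For $0\le t<D$, let $R_t$ list the arguments of the atoms in $S_{t+1}$. Let $R_D$ list the functions $\tanh^{-1}(f_j)$ for $j\in J$ and $f_j$ for $j\notin J$. The entries of these lists are called *requests*.

c) A request in $R_s$ is *open at* $t\le s$ if it is not in the span of the entries preceding it in the concatenated list
$$\Lambda_t=(S_t,R_t,S_{t+1},R_{t+1},\dots,S_D,R_D).$$
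The schedule is *valid* if no request is open at $0$. We define
$$w_t=|S_t|+\#\{\text{requests open at }t\}.$$

d) The schedule *of a network* computing $f$ has as $S_t$ the atoms of $A(f)$ produced in layer $t$, and as $J$ the indices of the non-constant tanh-nodes in the output layer.

For instance, let $f=g_1+g_2+g_3$ with $g_i=\tanh(x+i)$, and let $S_t=\{g_t\}$. Modulo constants, $\Lambda_1=(g_1,x,g_2,x,g_3,f)$, and we get $(w_1,w_2,w_3)=(2,3,2)$. A single identity node in layer 3 can hold $g_1+g_2$.

For a set $Q$ of input variables and atoms, let $\pi_Q$ be the coordinate projection onto $\langle Q\rangle$.

**Lemma 3.** *Consider a network computing $f$ and its schedule. There are spaces $U_0=\langle S_0\rangle,U_1,\dots,U_D$ such that layer $t$ has width at least $\dim U_t$ and*
$$S_t\cup R_t\subseteq U_t,\qquad U_s\subseteq U_t+\langle S_{t+1},\dots,S_s\rangle\quad\text{for }t\le s.\tag{1}$$
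*In particular, if $Q$ is disjoint from $S_{t+1},\dots,S_s$, then*
$$\pi_Q(U_s)\subseteq\pi_Q(U_t).\tag{2}$$

*Proof.* Let $\pi=\pi_{S_0\cup A(f)}$, and let $U_t$ be the image under $\pi$ of the span of the values in layer $t$. The elements of $S_t$ and $R_t$ lie in that span, and $\pi$ fixes them by the definition of $A(f)$. For $t\geq1$, $\pi$ maps each identity node of layer $t$ into $U_{t-1}$ and each tanh-node into $\langle S_t\rangle$. Thus $U_t\subseteq U_{t-1}+\langle S_t\rangle$, and the claims follow. ∎

The next theorem says that once the schedule is fixed, all layers can be made optimal at the same time. The bound for a single layer is akin to the minimal rank formula for triangular matrix completions [19]. For disjoint $S_t$, it becomes the Hankel rank formula for time-varying linear systems [9].

**Theorem 1.** *i) The schedule of any network computing $f$ is valid, and hidden layer $t$ has width at least $w_t$.*

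*ii) Every valid schedule is the schedule of a network computing $f$ whose hidden layer $t$ has exactly $|S_t|$ tanh-nodes and $w_t-|S_t|$ identity nodes. If $f$ is given by a rational network without constant hidden nodes, a rational such network can be computed from it and the schedule in polynomial time.*

*Proof.* i) By (1) we have $R_s\subseteq\langle S_0,\dots,S_s\rangle$, so the schedule is valid.

Fix $t$, read $\Lambda_t$ from left to right, and let $P$ be the span of the entries read so far. The number $\dim(U_t\cap P)$ never decreases, and it equals $|S_t|$ after $S_t$ has been read. Suppose the next entry is an open request $r\in R_s$. By (1), $r=u+v$ with $u\in U_t$ and $v\in\langle S_{t+1},\dots,S_s\rangle\subseteq P$. Then $u\in P+\langle r\rangle$, but $u\notin P$. So reading $r$ increases $\dim(U_t\cap P)$. Hence $\dim U_t\ge w_t$.

ii) The idea is to give every request its own running sum, started as late as possible. For a request $r\in R_s$, let $\tau$ be the largest $t\le s$ at which $r$ is not open. It exists by validity. Since $\Lambda_t$ is a suffix of $\Lambda_{t-1}$, the request is open exactly at $\tau+1,\dots,s$. Express $r$ through the entries preceding it in $\Lambda_\tau$, and group them by their index:
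$$r=q_\tau+q_{\tau+1}+\dots+q_s,\qquad q_t\in\langle S_t,R_t\rangle.$$
Here $q_s$ uses only $S_s$ and the requests preceding $r$ in $R_s$. For $\tau<t\le s$, we put into layer $t$ an identity node with value
$$[r,t]=q_\tau+\dots+q_{t-1},$$
normalized so that its coefficient of $1$ is zero. We also write $[r,\tau]=0$. In addition, layer $t$ receives one tanh-node for each atom in $S_t$. The widths are then as claimed.

We show by induction on $t$ that layer $t$ can be computed and that its values span all of $R_t$. For $t=0$ this follows from validity. Suppose it holds for $t-1$. Then $[r,t]=[r,t-1]+q_{t-1}$ lies in the span of layer $t-1$. So do the arguments of the atoms in $S_t$, since they form $R_{t-1}$. With suitable biases, layer $t$ can therefore be computed. Each $r\in R_t$ equals $[r,t]+q_t$, so going through $R_t$ in order shows that it lies in the span of layer $t$. For $t=D$ this provides the output layer.

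In the rational case, Lemma 2 supplies rational coordinates for all requests. Gaussian elimination yields first the $q_t$, and then the weights and the bias of each node. A constant output of the given network equals $c$ or $\tanh(c)$ with rational $c$, and we keep it as a node with zero weights and bias $c$. ∎

**Corollary 1.** *The number $\mu(f)$ is the minimum of $w_1+\dots+w_D$ over all valid schedules. If $f$ is given by a rational network $N$ without constant hidden nodes, then $\mu(f)$ is attained by a rational network of length polynomial in $|N|$.*

*Proof.* This follows from Theorem 1, since it suffices to consider $D\le\mu(f)$. ∎

Call a network *repetition-free* if no two of its non-constant tanh-nodes have the same value up to sign. Under this restriction the best schedule can be found efficiently. The result is a rank analogue of register minimization by retiming [15].

**Theorem 2.** *Given a rational network without constant hidden nodes, a smallest equivalent repetition-free network can be computed in polynomial time.*

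*Proof.* By Theorem 1 we may restrict attention to networks whose hidden tanh-nodes produce only atoms of $A(f)$. A hidden layer without tanh-nodes can be merged into the next layer. It therefore suffices to solve the problem for each $D\le|A(f)|$.

Call $g\in A(f)$ *final* if it occurs in exactly one $f_j$, this $f_j$ equals $\pm g$, and $g$ occurs in no argument of an atom of $A(f)$. A repetition-free network produces each $g\in A(f)$ in exactly one layer $\lambda(g)\in\{1,\dots,D+1\}$. By Lemma 2,
$$\lambda(g)<\lambda(g')\ \text{ if $g$ occurs in the argument of $g'$},\qquad \lambda(g)\le D\ \text{ unless $g$ is final}.\tag{3}$$
Conversely, every $\lambda$ satisfying (3) defines a valid schedule, in which $J$ corresponds to the atoms with $\lambda(g)=D+1$. Its network from Theorem 1 is repetition-free.

Let $B$ be the matrix with rows indexed by $S_0\cup A(f)$ that has one column for the argument of each $g\in A(f)$ and one for each $f_j$. Extend $\lambda$ by $0$ on the inputs and by $D+1$ on the output columns. A request in $R_s$ is supported on rows with $\lambda\le s$, and the basis elements with $t\le\lambda\le s$ precede it in $\Lambda_t$. So it is open at $t$ exactly when its restriction to the rows with $\lambda<t$ is independent of the restrictions of the earlier requests in $\Lambda_t$. The columns $f_j$ with $j\in J$ vanish on these rows. The number of hidden nodes is thus
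$$\Phi(\lambda)=\#\{g:\lambda(g)\le D\}+\sum_{t=1}^D\operatorname{rank}B[\{\lambda<t\},\{\lambda>t\}].$$

Write $\rho(X,Y)=\operatorname{rank}B[X,Y]$. This is the rank of the columns in $Y$ together with the unit vectors of the rows outside $X$, minus the number of these unit vectors. Submodularity of the rank gives
$$\rho(X\cup X',Y\cap Y')+\rho(X\cap X',Y\cup Y')\le\rho(X,Y)+\rho(X',Y').$$
The solutions of (3) are closed under pointwise minimum and maximum, and summing over $t$ yields
$$\Phi(\min(\lambda,\lambda'))+\Phi(\max(\lambda,\lambda'))\le\Phi(\lambda)+\Phi(\lambda').$$

Identify $\lambda$ with the set $\{(g,t):\lambda(g)\le t\le D\}$. Minimum and maximum become union and intersection. The admissible sets are described by prescribed elements, excluded elements and implications between two elements. A submodular function on such a ring family can be minimized in polynomial time [16]. ∎

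Repeating a node may look wasteful, but it can reduce the size from quadratic to linear.

*Example 1.* Let $g_i=\tanh(x+i)$ for $1\le i\le k$, and put
$$z_1=\tanh\Big(\sum_i\tanh(g_i)\Big),\qquad z_{j+1}=\tanh(z_j),\qquad f=\sum_i\tanh(g_i+z_k).$$
In a repetition-free network, each of the $k$ layers producing some $z_j$ lies after all $g_i$ and before all summands of $f$. By the formula for $\Phi$, the network has at least $k^2$ hidden nodes. If we instead pass $x$ along and produce the $g_i$ again next to $z_k$, then $6k+1$ hidden nodes suffice. So for $k\ge7$, every minimal network for $f$ repeats a node.

## 4 Complexity Results for Minimization

We start without identity nodes. Call a $\{\tanh\}$-network *reduced* if every hidden node has a non-zero incoming and a non-zero outgoing weight, and no two nodes of one hidden layer have the same vector of incoming weights and bias up to sign.

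**Proposition 1** (cf. [17, 18])**.** *A $\{\tanh\}$-network is minimal if and only if it is reduced. Hence MIN($\{\tanh\}$) is in P.*

*Proof.* If the network is not reduced, some node can be absorbed into the biases of the next layer, deleted, or merged with another node.

Let $N$ be reduced. By Lemma 1 and induction, the nodes within each hidden layer produce distinct atoms. Let $M$ be an equivalent $\{\tanh\}$-network, and align the two networks at their output layers. We claim that every non-constant node of $N$ outside the input layer agrees up to sign with a tanh-node in the corresponding layer of $M$.

This is clear for the outputs. An atom $g$ produced in a hidden layer of $N$ occurs in the argument of some node in the next layer. By induction, the corresponding layer of $M$ has a node with the same argument up to sign. The preceding layer of $M$ therefore cannot be the input layer. Its values are constants or atoms up to sign, so one of them is $\pm g$. This proves the claim, and $M$ has at least as many nodes as $N$. ∎

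*Remark 1.* Pruning can be harder than minimization. The problem ANECE of [20] asks whether deleting any non-empty set of hidden nodes changes the function. Compute $\tanh(\sum_ic_i\tanh(x))$ with one hidden node for each $i$. A set $Y$ can be deleted exactly when $\sum_{i\in Y}c_i=0$. Hence ANECE($\{\tanh\}$) is co-NP-hard by reduction from Subset Sum.

**Theorem 3.** *MIN($\{\tanh,id\}$) is co-NP-complete. It remains so for instances with four hidden layers.*

*Proof. Membership.* Apply Lemma 2 to the instance $N$. A constant hidden node can be absorbed into the biases of the next layer, so in that case $N$ is not minimal. Otherwise let $T$ be the number of hidden nodes. By Corollary 1, $N$ is not minimal exactly when there is a valid schedule with $D\le T$ and $\sum_tw_t<T$. Such a schedule has polynomial length and is checked by Gaussian elimination.

*A covering problem.* Let $W=\{1,\dots,k\}$ be partitioned into non-empty sets $W_1,W_2,W_3$, and let $E\subseteq W_1\times W_2\times W_3$. A *cover* is a set $C\subseteq W$ that meets every triple in $E$. We first note that it is co-NP-hard to decide whether a given cover has minimum size.

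Take a graph $G$ and an integer $q\ge2$. Add $q-1$ pairwise non-adjacent vertices and join them to all old ones. The old vertices form a vertex cover, which is minimum exactly when $G$ has no independent set of size $q$. Now subdivide every edge twice. This raises the minimum size of a vertex cover by the number of edges, and the given cover extends by one subdivision vertex per edge. Colour the previous vertices $1$, and the two subdivision vertices of each edge $2$ and $3$. Finally, complete each edge to a triple with a private vertex of the missing colour. This last step does not change the minimum size of a cover.

*Construction.* The idea is to have one atom $g_u$ for each $u\in W$. For $u\in W_t$, we force it to be available in the two layers of $\{1,2,3\}$ other than $t$. Making it available in layer $t$ as well costs one node, and means putting $u$ into the cover. With $b_0=0$, define
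$$\begin{aligned}
g_u&=\tanh(x_1+u) &&\text{for }u\in W,\\
p_{t,u}&=\tanh(g_u+b_{t-1}),\quad b_t=\textstyle\sum_{u\notin W_t}p_{t,u} &&\text{for }t\in\{1,2,3\},\ u\notin W_t,\\
h_e&=\tanh(g_u+g_v+g_w) &&\text{for }e=(u,v,w)\in E.
\end{aligned}$$
By Lemma 1 these are distinct atoms. Let $H$ consist of all $p_{t,u}$ and $h_e$, and let $y$ be their sum. Put
$$n=3k+|H|+3,\qquad f=(x_1,\dots,x_n,y),\qquad c=4n+2k+|H|+2.$$

From a cover $C$ we build a network $N_C$ for $f$ with four hidden layers.

- Every hidden layer passes on $x_1,\dots,x_n$.
- Layer $t\le3$ produces $g_u$ for all $u\notin W_t$ and all $u\in C\cap W_t$.
- Layer $t+1$ produces all $p_{t,u}$.
- Each $h_e$ is produced in one layer $t+1$ such that the vertex of $e$ in $W_t$ lies in $C$.
- Layers 3 and 4 each have an identity node holding the sum of the atoms of $H$ from earlier layers.

This network has $c+|C|<5n$ hidden nodes. We show that every network for $f$ with fewer than $5n$ hidden nodes has at least $c+|C'|$ of them for some cover $C'$. Then $N_C$ is minimal exactly when $C$ is a minimum cover.

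*Lower bound.* Apply Lemma 3 to such a network. No output is an atom up to sign, so $x_1,\dots,x_n,y\in U_D$. By (2), $\pi_{S_0}(U_t)$ has dimension $n$ for every $t$. Thus $D\le4$.

By Lemma 2, $p_{t,u}$ cannot be produced before layer $t+1$. Each $p_{3,u}$ occurs in $y$, and for $t=1,2$ each $p_{t,u}$ occurs in the argument of every $p_{t+1,v}$. This forces $D=4$ and $p_{t,u}\in S_{t+1}$. For $t\le3$ we get $b_{t-1}\in\langle S_t\rangle\subseteq U_t$ and $g_u+b_{t-1}\in R_t\subseteq U_t$. Hence
$$g_u\in U_t\quad\text{for all }u\notin W_t.$$
Each $h_e$ lies in $S_{t+1}$ for some $t\in\{1,2,3\}$, so its argument lies in $U_t$. Two of its three summands lie in $U_t$, and therefore so does the third. It follows that $C'=\bigcup_{t\le3}\{u\in W_t:g_u\in U_t\}$ is a cover.

If $Q$ contains no $g_u$ and is disjoint from $S_t$, then rank-nullity for $\pi_Q$ gives
$$\dim U_t\ge\#\{u:g_u\in U_t\}+|S_t\cap H|+\dim\pi_Q(U_t).\tag{4}$$
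Summing (4) over $t=1,\dots,4$ with $Q=S_0$ gives at least $(2k+|C'|)+|H|+4n=c+|C'|-2$ nodes. It remains to find two more.

There are at least two atoms $p_{1,u}$, and all of them lie in $S_2$. If all of them also lie in $S_3\cup S_4$, then $\sum_t|S_t\cap H|\ge|H|+2$. Otherwise choose $p_{1,u}\notin S_3\cup S_4$ and let $Q=S_0\cup\{p_{1,u}\}$. Since $x_1,\dots,x_n,y\in U_4$, the space $\pi_Q(U_4)$ has dimension $n+1$, and by (2) so does $\pi_Q(U_3)$. Using this $Q$ in (4) for $t=3,4$ gives the two missing nodes. ∎

For approximation we use a scheduling problem. Let $(P,\prec)$ be a finite non-empty strict partial order in which each element $v$ carries a letter $\ell(v)$. A word *hosts* $P$ if one can assign to each $v$ a position with letter $\ell(v)$, such that $u\prec v$ implies that the position of $u$ is strictly to the left of that of $v$. Incomparable elements may share a position. Let $\operatorname{opt}(P)$ be the least length of a word hosting $P$.

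Let $P\otimes P'$ be the set $P\times P'$ with the lexicographic order and with pairs of letters as labels. The following product argument goes back to work on common supersequences by Jiang and Li [13] and on loading time scheduling by Bhatia, Khuller and Naor [4].

**Lemma 4.** $\operatorname{opt}(P\otimes P')=\operatorname{opt}(P)\cdot\operatorname{opt}(P')$.

*Proof.* For the upper bound, take optimal words for $P$ and $P'$ and list all pairs of their positions lexicographically.

For the lower bound, take a word of length $l$ hosting $P\otimes P'$. For each letter $a$ of $P$, read the second components at the positions whose first component is $a$. Cut this sequence from the left into shortest segments hosting $P'$, leaving a remainder that does not host $P'$. Mark the last position of each segment. In total, at most $l/\operatorname{opt}(P')$ positions are marked.

For $v\in P$, let $I_v$ be the smallest interval containing the positions of $\{v\}\times P'$. It contains a mark with first component $\ell(v)$, since otherwise the remainder or a proper prefix of a segment would host $P'$. If $u\prec v$, then $I_u$ lies entirely to the left of $I_v$. So the first components at the marked positions form a word hosting $P$. ∎

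**Theorem 4.** *Consider the problem of computing $\mu(f)$ from a rational network $N$ for $f$ with one input, one output and no constant nodes.*

*i) Unless P = NP, no polynomial-time algorithm approximates $\mu(f)$ within any constant factor.*

*ii) Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}})$, no polynomial-time algorithm approximates it within $2^{(\log|N|)^{1-\eta}}$ for any fixed $\eta>0$.*

*Proof.* The idea is to represent each letter by a large set of atoms. Long delay chains make it cheaper to produce these atoms again than to store what is needed of them.

Let $P=\{1,\dots,p\}$ be a labelled partial order with letters in $\{1,\dots,p\}$. Put $L=9p^2$ and $K=9pL$. For each letter $a$ and each $v\in P$, define
$$\begin{aligned}
g_{a,e}&=\tanh(x+aK+e) &&(1\le e\le K),\\
y_{v,i}&=\tanh\Big(v+\sum_{e=1}^K\frac{g_{\ell(v),e}}{i+e}+\sum_{u\prec v}z_{u,2L}\Big) &&(1\le i\le L),\\
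z_{v,1}&=\tanh\Big(\sum_{i=1}^Ly_{v,i}\Big),\qquad z_{v,j+1}=\tanh(z_{v,j}) &&(1\le j<2L).
\end{aligned}$$
By Lemma 1 and induction these are distinct atoms. We claim that $f=\sum_vz_{v,2L}$ satisfies
$$\tfrac13K\operatorname{opt}(P)\le\mu(f)\le2K\operatorname{opt}(P).\tag{5}$$

*Upper bound.* Take a word of length $l$ hosting $P$, and spend $2L+2$ layers on each position. The first of them produces the $K$ atoms $g_{a,e}$ of the letter $a$ at that position. The second produces the $y_{v,i}$ for all $v$ assigned to the position. The remaining layers produce the chains $z_{v,j}$ for these $v$. At most $p+1$ identity nodes per layer pass on $x$ and the finished $z_{u,2L}$. The number of hidden nodes is at most
$$lK+3pL+l(2L+2)(p+1)\le lK+9pLl=2Kl.$$
A linear extension of $P$ gives a word with $l=p$. So a network $N$ for $f$ can be constructed in time polynomial in $p$.

*Lower bound.* Take any network for $f$, and divide its hidden layers into consecutive blocks of $L$ layers, the last one possibly shorter. Call a letter $a$ *loaded* in a block if the block produces at least $K/3$ of the atoms $g_{a,e}$. Let $t(v,i)$ be the first layer producing $y_{v,i}$, which is hidden by Lemma 2. Let $j(v,i)$ be the number of its block.

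Suppose first that there is a $v$ such that, for every $i$, the letter $\ell(v)$ is loaded in neither of the blocks $j(v,i)-1$ and $j(v,i)$. All $g_{\ell(v),e}$ are produced before layer $t(v,i)$, so $j(v,i)\ge2$. Fix $j$ such that $I_j=\{i:j(v,i)=j\}$ is non-empty. Let $Q$ be the set of atoms $g_{\ell(v),e}$ produced in neither of the blocks $j-1$ and $j$. Then $|Q|\ge K/3\ge L\ge|I_j|$.

For $i\in I_j$, the argument of $y_{v,i}$ lies in $U_{t(v,i)-1}$. By (2), its image under $\pi_Q$ lies in $\pi_Q(U_t)$ for every layer $t$ of block $j-1$. These images are linearly independent, since every square submatrix of the Cauchy matrix $(1/(i+e))$ is non-singular. So block $j-1$ has at least $L|I_j|$ nodes. Summing over $j$ gives at least $L^2=Kp\ge K\operatorname{opt}(P)$ nodes.

Otherwise, every $v$ has an index $i_v$ and a block $\beta(v)\in\{j(v,i_v)-1,\,j(v,i_v)\}$ in which $\ell(v)$ is loaded. If $u\prec v$, then Lemma 2 applied along $z_{u,1},\dots,z_{u,2L}$ gives $t(v,i_v)>t(u,i_u)+2L$. Hence $j(v,i_v)\ge j(u,i_u)+2$, and so $\beta(v)>\beta(u)$. Listing the loaded letters block by block therefore gives a word hosting $P$. Each position of this word accounts for at least $K/3$ nodes of its own. This proves (5).

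*The gap.* For a graph $G=(V,E)$, let $P_G$ consist of one isolated element labelled $u$ for each $u\in V$, and of two separate two-element chains labelled $uv$ and $vu$ for each edge $\{u,v\}$. In a word hosting $P_G$, every vertex appears, and those appearing at least twice form a vertex cover. Conversely, if $C$ is a vertex cover, then the word listing $C$, then $V\setminus C$, then $C$ again hosts $P_G$. So $\operatorname{opt}(P_G)=|V|+\operatorname{vc}(G)$, where $\operatorname{vc}(G)$ is the minimum size of a vertex cover.

By the PCP theorem [2] and the usual reduction from 3-SAT, there is a $\delta>0$ such that, for graphs with $3q$ vertices, it is NP-hard to distinguish $\operatorname{vc}(G)=2q$ from $\operatorname{vc}(G)\ge(2+\delta)q$. Apply the construction to the $r$-fold product of $P_G$. The resulting network has length $q^{O(r)}$. By Lemma 4 and (5), the two cases give
$$\mu(f)\le2K(5q)^r\qquad\text{and}\qquad\mu(f)\ge\tfrac13K\big((5+\delta)q\big)^r.$$
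These bounds differ by the factor $\frac16(1+\delta/5)^r$, so a large constant $r$ proves i).

For ii), choose a constant $\gamma$ with $(\gamma+1)(1-\eta)<\gamma$ and let $r=\lceil(\log q)^\gamma\rceil$. The reduction then takes quasi-polynomial time, and $\log|N|=O((\log q)^{\gamma+1})$. For large $q$, the gap $2^{\Omega(r)}$ exceeds $2^{(\log|N|)^{1-\eta}}$. ∎

*Remark 2.* Suppose that the competing networks are required to be rational as well. For instances without constant hidden nodes, all our results stay the same, because the networks we construct are rational. This includes both hardness results. A constant node such as $\tanh(\tanh(1))$, however, can no longer simply be absorbed into a bias. For instances containing constant nodes, our upper bounds thus rely on real biases being allowed in the competitor.

## 5 Conclusion

We determined the complexity of minimality for logistic and tanh-networks of unrestricted depth. The function fixes the set of atoms, and linear algebra gives the best use of identity nodes for any schedule. The remaining choice is which atoms to produce more than once, and when. This choice makes minimality co-NP-complete and the minimum size hard to approximate.

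The following questions remain open:

**1.)** Is it NP-hard to approximate $\mu(f)$ within $|N|^\eta$ for some $\eta>0$?

**2.)** Theorem 1 also describes the least possible maximum width of a network for $f$. Is computing it PSPACE-hard?

**3.)** Do the upper bounds hold unconditionally for rational competitors when constant nodes are present?

**4.)** The identity is the limit of $\tanh(\varepsilon x)/\varepsilon$ for $\varepsilon\to0$. Does the problem without identity nodes become hard if limits of smaller networks are admitted as competitors? For the geometry of the shallow case, see [5].
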